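# On the convexity of $\mathcal H_p$ norms and spectral costs in diagonal control of positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $\mathcal H_2$ and $\mathcal H_\infty$ norms of a positive system are convex in the diagonal of its dynamic matrix. We ask what happens between them. Consider the costs $\int\operatorname{trace}\varphi(G^*G)\,d\omega$, with $\varphi$ continuous and $O(x^a)$ at zero for some $a>1/2$. We prove that such a cost is convex for every positive system exactly when $\varphi$ is a power series with nonnegative coefficients. In particular, the $\mathcal H_p$ norm, $1<p<\infty$, is always convex only for even $p$. With one input node and one output node, a unique path between them makes all these norms convex. On strongly connected graphs this condition is also necessary, if edges may be subdivided. For rational $p\ge1$ that is not even, the optimal $\mathcal H_p$ norm and Hankel Schatten $p$-norm under a budget constraint are NP-hard to approximate within some power of the order $n$. In the other direction, for $p>1$ the $\mathcal H_p$ norm is within a factor $O(n^{2/p})$ of an explicit convex function.

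## I. INTRODUCTION

Whether a structured control problem is convex depends on the plant, on the structure of the controller, and on the performance measure. For positive systems controlled through the diagonal of the dynamic matrix, convexity has been found for so many measures that the choice of measure may seem immaterial.

In [3], [4], the dominant eigenvalue is shown to be convex in suitable parameters, including the diagonal. In [5], [6], convexity is established for nonnegative linear functionals of the state. Dhingra, Colombino, and Jovanović [1] prove it for the $\mathcal H_2$ and $\mathcal H_\infty$ norms, and observe in [2] that it extends to all induced norms. In [7], Ogura, Kishida, and Lam obtain geometric programs, under assumptions on the parametrization, for the $\mathcal H_2$, $\mathcal H_\infty$, and Hankel norms and for Hankel Schatten norms of even index. These are all sufficient conditions. We are not aware of a converse, or of a result on the $\mathcal H_p$ norms that lie between the two norms of [1].

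In this paper, we determine which frequency-integrated spectral costs are always convex (Theorem 5). We identify the graph property that restores convexity for all $p>1$ with one input and one output node (Theorem 6). We also show that, for rational $p$ that is not even, the loss of convexity makes approximation within a power of $n$ NP-hard (Theorem 8), and we give convex surrogates that lose only a power of $n$ (Theorem 10 and Proposition 11). For multivariable Hankel Schatten norms with rational $1\le p<2$, the two exponents match.

The role of even integers comes from the majorant problem of Hardy and Littlewood [9]. Unless $p$ is even, enlarging the coefficients of a polynomial can reduce its $L^p$ norm [10]. Products amplify this effect [11] to a power of the degree [12], [13], and Schatten norms have an analogous defect [14]. Lemma 7 is that product construction. Lemma 4 is a variant of the theorems of Rudin [15] and Herz [16] on functions that preserve positive definiteness. The expansion of a determinant over loops in Theorem 6 is standard for Markov chains [17].

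Section II states the problems, Section III contains the results, Section IV gives a small example, and Section V lists what remains open.

### Notation

We write $\mathbb M^n$ for the $n\times n$ Metzler matrices, $e_i$ for the unit vectors, and $\bar\sigma$ for the largest singular value. The graph $\mathcal G(A)$ has an edge $i\to k$ if $i\ne k$ and $A_{ki}>0$. Paths are directed and do not repeat nodes. SISO means single-input single-output.

The average over $\zeta$ on the unit circle $\mathbb T$, or over a torus, is $\langle\cdot\rangle$. For polynomials, $|P|_p:=\langle|P|^p\rangle^{1/p}$, and inequalities are coefficientwise. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$.

## II. PROBLEM FORMULATION

### A. Background material

*Definition 1:* Let $G$ be a stable, strictly proper transfer matrix with impulse response $g$, and let $1\le p<\infty$. Its $\mathcal H_p$ norm is
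$$\|G\|_p:=\Big(\frac1{2\pi}\int_{\mathbb R}\operatorname{trace}\big(G(j\omega)^*G(j\omega)\big)^{p/2}d\omega\Big)^{1/p}.$$
Its Hankel Schatten norm $\|G\|_{S_p}$ is the $\ell_p$ norm of the singular values of the operator on $L^2(\mathbb R_+)$ with kernel $g(t+\tau)$.

A function $f\ge0$ is *log-convex* if $f(\theta u+(1-\theta)v)\le f(u)^\theta f(v)^{1-\theta}$ for $0<\theta<1$. Such functions are convex. They are closed under products, positive powers, suprema, and limits and, by Hölder's inequality, under sums and integrals [3].

*Lemma 1 (cf. [3], [5]):* Let $A\in\mathbb M^n$, let $K(u)$ be diagonal and linear in $u$, and let $t\ge0$. Then every entry of $e^{(A+K(u))t}$ is log-convex in $u$.

*Proof:* The entries of $(e^{At/N}e^{K(u)t/N})^N$ are nonnegative combinations of exponentials of linear forms in $u$. Let $N\to\infty$. ∎

*Lemma 2:* Let $f$ be continuous on $\mathbb R\times\mathbb T$, with $|f(\omega,\zeta)|$ bounded by an integrable function of $\omega$. Then
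$$\lim_{T\to\infty}\int f(\omega,e^{-jT\omega})\,d\omega=\int\langle f(\omega,\cdot)\rangle\,d\omega .$$

*Proof:* It suffices to treat a compact interval. There, $f$ is a uniform limit of finite sums $\sum_k f_k(\omega)\zeta^k$, to which the Riemann–Lebesgue lemma applies. ∎

*Lemma 3:* Let $g$ be scalar, bounded, and exponentially decaying, and let $1\le p<\infty$ and $T>0$. Then
$$\|G\|_{S_p}\lesssim T^{1/p}\big(\|G\|_p+T^{-2}\|G''\|_p\big).$$
If $g$ vanishes on $[0,T]$, then also $T^{1/p}\|G\|_p\lesssim\|G\|_{S_p}$.

*Proof:* Fix a smooth $w\ge0$ supported in $[1/2,2]$ with $\sum_{i\in\mathbb Z}w(t/2^i)=1$ for $t>0$. Let $G_i$ be the Laplace transform of $g(t)w(t/2^i)$. Peller's theorem ([18, Sec. 6.7]; see also [19, Sec. 3.2]) states that
$$\|G\|_{S_p}^p\asymp\sum_{i\in\mathbb Z}2^i\|G_i\|_p^p .$$
Both $w$ and $w/t^2$ have integrable Fourier transforms, so $\|G_i\|_p\lesssim\min(\|G\|_p,4^{-i}\|G''\|_p)$. Splitting the sum at $2^i=T$ gives the first bound. For the second, $G$ is the sum of the $G_i$ with $2^{i+1}>T$, and $\|G_i\|_p\lesssim2^{-i/p}\|G\|_{S_p}$. ∎

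### B. Spectral optimal control problems

As in [1], consider
$$\dot x=(A+K(u))x+Bd,\qquad z=Cx,\tag{1}$$
with $A\in\mathbb M^n$, $B,C\ge0$, and $K(u)$ diagonal and linear in $u\in\mathbb R^m$. Let $G_u$ be its transfer matrix. The set $\mathcal S$ of $u$ for which $A+K(u)$ is Hurwitz is convex [4].

*Definition 2:* Let $0<R\le\infty$. A function $\varphi:[0,R)\to\mathbb R$ is *admissible* if it is continuous and $\varphi(x)=O(x^a)$ at $0$ for some $a>1/2$. It is *absolutely monotone* if $\varphi(x)=\sum_{k\ge1}c_kx^k$ on $[0,R)$ with all $c_k\ge0$.

An admissible $\varphi$ defines the *spectral cost*
$$J_\varphi(u):=\frac1{2\pi}\int_{\mathbb R}\operatorname{trace}\varphi\big(G_u(j\omega)^*G_u(j\omega)\big)\,d\omega .$$
Its domain $\{u\in\mathcal S:\|G_u\|_\infty^2<R\}$ is convex by [1, Prop. 6]. The choice $\varphi(x)=x^{p/2}$ gives $\|G_u\|_p^p$. The choice $\varphi(x)=-\gamma^2\log(1-x/\gamma^2)$ gives the entropy of risk-averse and minimum entropy control [8]. Both families connect the $\mathcal H_2$ problem to the $\mathcal H_\infty$ problem.

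### C. Application to combination drug therapy

We call (1) a *drug model* if $A$ is Hurwitz and $K(u)=-\sum_ku_kD_k$ with diagonal $D_k\ge0$. Every dose $u\ge0$ is then stabilizing. The *budget problem* of [1] minimizes the cost subject to $u\ge0$ and $\sum_ku_k=1$.

We build drug models from *lags* $1/(c+s/N)$, each of which is one state with decay rate $Nc$. Drug $k$ acts on a lag if $c=1+\lambda u_k$ with $\lambda>0$. Series and parallel connections of lags with nonnegative gains are drug models with acyclic graphs. A chain of $N$ lags approximates a delay:
$$E_{T,N}(s):=(1+Ts/N)^{-N}\to e^{-Ts}\quad(N\to\infty).$$

## III. OPTIMAL CONTROL

### A. The convex spectral costs

We first treat polynomials on the circle.

*Lemma 4:* Let $\Phi$ be continuous on $[0,R)$ with $\Phi(0)=0$, and not absolutely monotone. Then there are a polynomial $P\ge0$, integers $k_1,k_2\ge0$, and $\alpha>0$ such that $(P(1)+2\alpha)^2<R$ and
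$$\big\langle\Phi(|P+\alpha\zeta^{k_i}|^2)\big\rangle<\big\langle\Phi(|P|^2)\big\rangle,\qquad i=1,2.\tag{2}$$

*Proof:* On $\mathbb T^{2k}$, put $Z=\zeta_1+\dots+\zeta_{2k}$ and $P=r+\varepsilon Z$. Suppose that
$$\big\langle\Phi(|P+\alpha\zeta_1\cdots\zeta_k|^2)\big\rangle\ge\big\langle\Phi(|P|^2)\big\rangle\tag{3}$$
for all $k\ge0$ and all $r,\varepsilon,\alpha>0$ with $(r+2k\varepsilon+2\alpha)^2<R$. Let $\eta$ be a smooth probability density with compact support in $(1/2,1)$. By scaling, (3) also holds for $\Phi_\eta(x):=\int\Phi(\lambda x)\eta(\lambda)\,d\lambda$, which is smooth on $(0,R)$.

Put $\psi(x)=x\Phi_\eta'(x)$ and $h(w)=w^{-1}\psi(w\bar w)$. For small $\varepsilon$, differentiating (3) for $\Phi_\eta$ at $\alpha=0$ gives
$$\operatorname{Re}\big\langle h(P)\,\zeta_1\cdots\zeta_k\big\rangle\ge0 .$$
The average $\langle Z^i\bar Z^l\zeta_1\cdots\zeta_k\rangle$ vanishes unless $l=i+k$, and it equals $k!$ for $(i,l)=(0,k)$. Taylor expansion of $h$ at $r$ therefore gives
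$$\big\langle h(P)\,\zeta_1\cdots\zeta_k\big\rangle=\varepsilon^k\partial_{\bar w}^kh(r)+O(\varepsilon^{k+1})=\varepsilon^kr^{k-1}\psi^{(k)}(r^2)+O(\varepsilon^{k+1}).$$
Hence $\psi^{(k)}\ge0$ on $(0,R)$ for all $k\ge0$. By Bernstein's theorem [20, Ch. IV], $\psi$ is a power series about $0$ with nonnegative coefficients. Its constant term vanishes because $\Phi_\eta$ is bounded near $0$. Thus $\Phi_\eta$ is absolutely monotone.

Let $\eta$ concentrate at $1$, so that $\Phi_\eta\to\Phi$ pointwise. The $k$th coefficient of $\Phi_\eta$ is at most $\Phi_\eta(y)/y^k$ for every $0<y<R$. Passing to a subsequence along which all coefficients converge, we find by dominated convergence that $\Phi$ is absolutely monotone. This is a contradiction.

So (3) fails for some parameters. By symmetry, it also fails with $\zeta_{k+1}\cdots\zeta_{2k}$ in place of $\zeta_1\cdots\zeta_k$. Now substitute $\zeta_i=\zeta^{N^i}$. Each nonconstant character of $\mathbb T^{2k}$ then has average zero for large $N$, so averages of continuous functions converge to their torus averages. For large $N$ we obtain (2). ∎

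**Theorem 5:** Let $\varphi$ be admissible.

1. If $\varphi$ is absolutely monotone, then $J_\varphi$ is log-convex for every system (1).
2. Otherwise, there is an acyclic SISO drug model with two drugs, for which $J_\varphi$ is defined at all $u\ge0$, such that
$$\max\{J_\varphi(1,0),\,J_\varphi(0,1)\}<J_\varphi(\tfrac12,\tfrac12).$$

*Proof:* 1) The function $\operatorname{trace}(G_u^*G_u)^k$ is a sum of terms $\bar F_1F_2$, where each $F_i$ is a product of $k$ entries of $G_u$. By Parseval's identity, each term contributes $\int_0^\infty f_1f_2\,dt$, where $f_i$ is a convolution of entries of the impulse response. This is log-convex by Lemma 1. Sum over the terms and then over $k$ with weights $c_k$.

2) Define
$$\Phi(x):=\frac1{2\pi}\int_{\mathbb R}\varphi\Big(\frac x{1+\omega^2}\Big)d\omega=\frac x{2\pi}\int_0^x\frac{\varphi(y)\,y^{-3/2}}{\sqrt{x-y}}\,dy .$$
This function is continuous and vanishes at $0$. The map $\varphi\mapsto\Phi$ is injective, because $\varphi(y)y^{-3/2}$ is locally integrable and convolving twice with $x^{-1/2}$ gives $\pi$ times its primitive.

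The map sends $x^k$ to $\mu_kx^k$, where $\mu_k\ge\frac1{2\pi}\int e^{-k\omega^2}d\omega=(4\pi k)^{-1/2}$. If $\Phi=\sum b_kx^k$ with $b_k\ge0$, then $\sum(b_k/\mu_k)x^k$ converges on $[0,R)$ and, by injectivity, equals $\varphi$. Thus $\Phi$ is not absolutely monotone.

Take $P,\alpha,k_1,k_2$ from Lemma 4. With $E=E_{T,N}(s)$, set
$$G_u(s)=\frac1{1+s}\Big(P(E)+\alpha\sum_{i=1}^2\frac{E^{k_i}}{1+\lambda u_i+s/N}\Big).$$
This is an acyclic drug model, and $|G_u(j\omega)|^2\le(P(1)+2\alpha)^2/(1+\omega^2)$ for $u\ge0$. Dominated convergence and Lemma 2 give
$$\lim_{T\to\infty}\lim_{N\to\infty}J_\varphi(u)=\Big\langle\Phi\Big(\Big|P+\alpha\sum_{i=1}^2\frac{\zeta^{k_i}}{1+\lambda u_i}\Big|^2\Big)\Big\rangle .$$
As $\lambda\to\infty$, the values at $(0,1)$ and $(1,0)$ tend to the two left sides of (2), and the value at $(\frac12,\frac12)$ tends to the right side. Choose $\lambda$, then $T$, then $N$ large. ∎

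*Remark 1:* The two families of Section II-B thus behave differently. The entropy is log-convex for every $\gamma$. The $\mathcal H_p$ norm, $1<p<\infty$, is log-convex for even $p$. For every other $p$ it need not even be quasiconvex: two drugs can each outperform their equal mixture. For even $p$, the norm $\|G_u\|_{S_p}$ is log-convex too (cf. [7]). Indeed, its $p$th power is $\operatorname{trace}(X_cX_o)^{p/2}$, and the Gramians $X_c,X_o$ have log-convex entries by Lemma 1.

### B. A graph condition for convexity at every exponent

The counterexample uses interference between parallel routes. We now show that such routes are needed. A *subdivision* of a graph replaces edges by paths through new nodes.

**Theorem 6:** Let $B=e_a$, $C=e_b^T$, and $1<p<\infty$.

1. If $\mathcal G(A)$ has exactly one path from $a$ to $b$, then $\|G_u\|_p$ is log-convex on $\mathcal S$ for every $K$. Cycles are allowed.
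2. Let $\mathcal G$ be strongly connected with at least two paths from $a$ to $b$, and let $p$ not be an even integer. Then some subdivision of $\mathcal G$ is the graph of a drug model, with one drug acting on one state, for which $\|G_u\|_p$ is not convex.

*Proof:* 1) Write $A+K(u)=A_0-\operatorname{diag}(q)$, where $A_0$ is the off-diagonal part of $A$ and $q$ is affine in $u$. For $u\in\mathcal S$, the matrix $\operatorname{diag}(q)-A_0$ is a nonsingular M-matrix. Hence $q>0$ and $\operatorname{diag}(q)^{-1}A_0$ has spectral radius less than one.

Put $x_i=1/(j\omega+q_i)$ and $Y=\operatorname{diag}(x)A_0$. Let $V$ be the node set of the path and $w$ the product of its edge weights. Let $Y'$ be the principal submatrix of $Y$ on the complement of $V$. The path expansion of a cofactor (Mason's formula) has a single term:
$$G_u(j\omega)=w\Big(\prod_{i\in V}x_i\Big)\frac{\det(I-Y')}{\det(I-Y)}=w\Big(\prod_{i\in V}x_i\Big)e^{\Lambda(x)},$$
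$$\Lambda(x):=\sum_{k\ge1}\frac{\operatorname{trace}Y^k-\operatorname{trace}Y'^k}{k}.$$
The numerators enumerate the closed walks that meet $V$. So $\Lambda$ is a power series with nonnegative coefficients, and it converges absolutely for $|x_i|\le1/q_i$. It follows that $|G_u|^p=|F|^2$, where
$$F:=w^{p/2}\Big(\prod_{i\in V}x_i^{p/2}\Big)e^{p\Lambda(x)/2}=\sum_\nu c_\nu\prod_ix_i^{\nu_i}.$$
Here the exponents $\nu_i\ge0$ are real, and the coefficients $c_\nu\ge0$ do not depend on $u$.

For $\nu_i>0$, the factor $x_i^{\nu_i}$ is the Fourier transform of $t^{\nu_i-1}e^{-q_it}/\Gamma(\nu_i)$ on $t>0$, which is log-convex in $u$. Hence $F$ is the transform of a nonnegative combination $f_u$ of convolutions of such functions. This combination is integrable because the series for $F$ converges at $\omega=0$. By Plancherel's theorem, $\|G_u\|_p^p=\int_0^\infty f_u(t)^2dt$, which is log-convex.

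2) Fix one path from $a$ to $b$. A second path first leaves it at some node $c$ and next meets it at a later node. Call this segment the *bypass*, and let $H$ be the union of the first path and the bypass. Follow a path from $b$ to $a$ until it first reaches a node $v\ne b$ of $H$, and call this segment the *return*. For now, give all other edges weight zero.

Let node $a$ be the lag $W=1/(1+s)$, and let every other node be the lag $1/(1+s/N)$. Put $k=\lceil p/2\rceil+1$, and take $0<\alpha<1$ and $0<\varepsilon<1/4$. Subdivide the first edge of the bypass and the first edge of the return into chains of lags with transfer functions
$$\alpha E_{T,N}(s)\qquad\text{and}\qquad\frac{\varepsilon E_{T,N}(s)^k}{1+u+s/N},$$
respectively. The remaining edges of $H$ and of the return have unit gain.

Every cycle uses the return, and the loop gain is at most $2\varepsilon$ in the closed right half-plane. So for $u\ge0$ the system is stable and $|G_u|\le4|W|$.

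Put $P=1+\alpha\zeta$. As $N\to\infty$,
$$G_u(j\omega)\to\frac{WP}{1-\frac{\varepsilon}{1+u}\,\zeta^kP^lW^{l'}},\qquad\zeta=e^{-jT\omega}.$$
Here $l=1$ if $v$ lies on the first path at or before $c$, and $l=0$ otherwise. Likewise $l'=1$ if $v=a$, and $l'=0$ otherwise. By Lemma 2, $\lim_T\lim_N\|G_u\|_p^p=\Psi(\varepsilon/(1+u))$, where
$$\Psi(t):=\frac1{2\pi}\int\Big\langle\Big|\frac{WP}{1-t\zeta^kP^lW^{l'}}\Big|^p\Big\rangle d\omega .$$
Differentiation gives
$$\Psi'(0)=\big\langle|P|^pP^l\zeta^k\big\rangle\cdot\frac p{2\pi}\int|W|^p\operatorname{Re}(W^{l'})\,d\omega .$$
The integral is positive. The average is the coefficient of $\zeta^{-k}$ in $(1+\alpha\zeta)^{p/2+l}(1+\alpha/\zeta)^{p/2}$, which is
$$\binom{p/2}{k}\alpha^k+O(\alpha^{k+2}).$$
The binomial coefficient has exactly one negative factor and no zero factor. So $\Psi'(0)<0$ for small $\alpha$, and then $\Psi(\varepsilon)<\Psi(\varepsilon/2)$ for small $\varepsilon$.

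For suitable $T$ and $N$, we conclude that $\|G_0\|_p<\|G_1\|_p$. A bounded convex function on $[0,\infty)$ is nonincreasing, so $\|G_u\|_p$ is not convex. Stability and a strict violation of convexity at three points persist when the zero weights are replaced by small positive ones. ∎

*Remark 2:* Part 1 covers any network in which the disturbance and the measurement are at the same node. It also covers any pair of nodes in a bidirectional tree or a directed ring. In particular, it applies to the leader selection model of [1] on these networks, with one disturbed and one measured node.

### C. Hardness of approximation

We first amplify the failure of monotonicity, following [11]–[13].

*Lemma 7:* Let $1\le p<\infty$ not be an even integer. There are an integer $h\ge2$, a rational $\rho>1$, and rational polynomials $0\le P\le Q$ such that, for all $k\ge1$,
$$P_k:=\prod_{i=0}^{k-1}P(\zeta^{h^i}),\qquad Q_k:=\prod_{i=0}^{k-1}Q(\zeta^{h^i})$$
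satisfy $P_k\le Q_k$, $\deg Q_k<h^k$, $Q_k(1)\le h^k$, $|Q_k|_p\le1$, and $|P_k|_p\ge\rho^k$.

*Proof:* Lemma 4 with $\Phi(x)=x^{p/2}$ gives $0\le P\le Q$ with $|Q|_p<|P|_p$. After scaling and perturbing, the coefficients are rational and $|Q|_p<1<\rho<|P|_p$.

For continuous $f$, the mean of $f(\xi\zeta)$ over the $h$th roots of unity $\xi$ tends to $\langle f\rangle$ uniformly in $\zeta$. Choose $h>\max(\deg Q,Q(1))$ so large that this mean is at most $1$ for $f=|Q|^p$ and at least $\rho^p$ for $f=|P|^p$. Replacing $f$ by this mean does not change $\langle f(\zeta)g(\zeta^h)\rangle$ for any continuous $g$. Since $P_k=P(\zeta)P_{k-1}(\zeta^h)$, and likewise for $Q_k$, the claims follow by induction. ∎

The point of this pair is that $P_k+t(Q_k-P_k)$ has nonnegative coefficients for every $t\ge0$, but has small norm only when $t$ is close to $1$. A positive system can therefore enforce *equality* constraints on the doses.

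**Theorem 8:** Fix a rational $p\ge1$ that is not an even integer, and let $\|\cdot\|$ be either $\|\cdot\|_p$ or $\|\cdot\|_{S_p}$. There is $\delta>0$ with the following property. Given an acyclic SISO drug model of order $n$ and $\gamma>0$, all data being rational, it is NP-hard to distinguish between these cases:

- some $u\ge0$ with $\sum_ku_k=1$ has $\|G_u\|\le\gamma$;
- every $u\ge0$ has $\|G_u\|>n^\delta\gamma$.

For $p>1$, the same holds with $B=C=I$ in place of SISO.

*Proof:* We reduce from one-in-three satisfiability without negations, which is NP-complete [21, problem LO4]. It asks for an assignment of $v$ Boolean variables that makes exactly one variable true in each given triple.

*Step 1: Equations.* Give variable $i$ two drugs with doses $u_i,u_i'$, and put $y_i=1/(1+vu_i)$ and $y_i'=1/(1+vu_i')$. Let $f_0,\dots,f_{M-1}$ list the functions
$$\tfrac23(y_i+y_i'),\qquad\tfrac45(y_i^2+y_i'^2),\qquad\tfrac12(y_{i_1}+y_{i_2}+y_{i_3}),$$
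over all variables $i$ and all triples $\{i_1,i_2,i_3\}$. They take values in $[0,2]$ for $u\ge0$. By repeating triples, we may assume that $M$ is large.

Given a solution, set $(u_i,u_i')=(0,1/v)$ for true variables and $(1/v,0)$ for false ones. The doses sum to one and all $f_l=1$.

Conversely, suppose that $|f_l-1|\le1/100$ for all $l$. Then $|y_i+y_i'-\frac32|\le0.015$, and
$$(y_i-y_i')^2=2(y_i^2+y_i'^2)-(y_i+y_i')^2\in[0.179,0.32].$$
So $y_i$ is within $0.05$ of $1$ or $\frac12$. After rounding, the sum over each triple is a multiple of $\frac12$ within $0.17$ of $2$. It therefore equals $2$, and the rounded values give a solution.

*Step 2: One polynomial.* Let $k$ be least with $\rho^k\ge M^2$, and put $L=Mh^k$. Then $L\lesssim M^\beta$, where $\beta=1+2\log h/\log\rho$. Define
$$\Pi_u(\zeta):=\zeta^L\sum_{l=0}^{M-1}\zeta^l\big(P_k+f_l(u)(Q_k-P_k)\big)(\zeta^M).$$
Its coefficients are nonnegative, its exponents lie in $[L,2L)$, and $\Pi_u(1)\le2L$.

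In a solvable instance, the doses above give $|\Pi_u|_p\le M$. In an unsolvable instance, each $u\ge0$ has some $|f_l-1|>1/100$. Averaging $\xi^{-L-l}\Pi_u(\xi\zeta)$ over the $M$th roots of unity isolates the $l$th summand, so
$$|\Pi_u|_p\ge|(1-f_l)P_k+f_lQ_k|_p\ge M^2/100-2 .$$

*Step 3: A delay system.* Let $W=(1+s)^{-2}$ and $G_u^0(s)=W(s)\Pi_u(e^{-s})$. The periodization $\sum_{i\in\mathbb Z}|W(j(\omega+2\pi i))|^p$ is bounded above and away from zero, so $\|G_u^0\|_p\asymp|\Pi_u|_p$.

Bernstein's inequality for polynomials, together with $|W'|,|W''|\le6|W|$ on the imaginary axis, gives $\|(G_u^0)''\|_p\lesssim L^2|\Pi_u|_p$. The impulse response vanishes on $[0,L]$. Lemma 3 with $T=L$ now shows that, for both norms,
$$\|G_u^0\|\asymp\kappa\,|\Pi_u|_p,\tag{4}$$
where $\kappa=1$ for $\mathcal H_p$ and $\kappa=L^{1/p}$ for $S_p$.

*Step 4: A realization.* Put $N=L^{17}$. Obtain $G_u$ from $G_u^0$ by replacing $e^{-s}$ with $E_{1,N}(s)$, each $y_i$ with the lag $1/(1+vu_i+s/N)$, and likewise each $y_i'$.

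To realize $G_u$, pass the input through two states that realize $W$, and then through two states in series for each drug. Inject these signals, with the nonnegative coefficients of $\Pi_u$, at the appropriate positions of one chain of $2LN$ lags. The last state of this chain is the output. This is an acyclic drug model of order
$$n=2+4v+2LN\lesssim M^{18\beta},$$
and it can be constructed in polynomial time.

For imaginary $x$ we have $|e^{-x}-(1+x)^{-1}|\le|x|^2/2$. Hence $|E_{1,N}(j\omega)-e^{-j\omega}|\le\omega^2/(2N)$. Each drug lag differs from its static gain by at most $|\omega|/N$. All these factors have modulus at most one, so uniformly in $u\ge0$,
$$|G_u-G_u^0|(j\omega)\le\frac{2L}{1+\omega^2}\min\Big(2,\frac{2L(1+\omega^2)}N\Big)\le\frac{4L\,(2L/N)^{1/4}}{(1+\omega^2)^{3/4}}.$$
Thus $\|G_u-G_u^0\|_p\lesssim L^{-3}$.

Both $G_u/W$ and $G_u^0/W$ are Laplace transforms of nonnegative measures whose moments of order at most two are $O(L^3)$. Therefore $\|(G_u-G_u^0)''\|_p\lesssim L^3$, and Lemma 3 with $T=L^3$ gives $\|G_u-G_u^0\|_{S_p}\lesssim1$.

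By (4) and Step 2, a solvable instance has a budgeted dose with $\|G_u\|\lesssim\kappa M$. An unsolvable one has $\|G_u\|\gtrsim\kappa M^2$ for all $u\ge0$. Take $\gamma$ to be a sufficiently large constant multiple of $\lceil\kappa\rceil M$, and take $\delta=1/(19\beta)$.

*Step 5: The case $B=C=I$.* Number the states so that the input enters state $1$ and the output is state $n$. Replace $A$ by $SAS^{-1}$, where $S=\operatorname{diag}(\tau^{-1},1,\dots,1,\tau)$ and $\tau\ge1$. The $(n,1)$ entry of the resolvent becomes $\tau^2G_u$, and every other entry is multiplied by at most $\tau$.

Let the integer $c\ge1$ bound the original edge weights. All decay rates are at least one, so a sum over paths bounds each original resolvent entry by $(2c)^n/|1+j\omega|$. For $p>1$, each entry thus has norm $\lesssim n(2c)^n$ in either sense. Take $\tau=n^3(2c)^n$, which has polynomial bit length. The new norm divided by $\tau^2$ differs from $\|G_u\|$ by $O(1)$, uniformly in $u\ge0$. The gap is preserved, with $\gamma$ multiplied by $\tau^2$. ∎

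### D. Convex surrogates

We next show that the $\mathcal H_p$ norm stays within a power of $n$ of a convex function. We use the theorem of Dmitriev and Dynkin [22], [23]: if a matrix in $\mathbb M^N$, $N\ge3$, has dominant eigenvalue $\lambda_0$, then every eigenvalue $\lambda$ satisfies
$$|\operatorname{Im}\lambda|\tan(\pi/N)\le\lambda_0-\operatorname{Re}\lambda.\tag{5}$$
For an integer $\ell\ge5$, put $c_\ell=\cos^{-\ell}(2\pi/\ell)$. Then $c_8=16$ and $c_\ell\to1$.

*Lemma 9:* Let $G$ be the transfer function of a stable SISO system (1) of order $n$. For $\ell\ge5$ and $\omega\in\mathbb R$,
$$|G(j\omega)|\le c_\ell\,G\Big(|\omega|\tan\frac\pi{n+\ell}\Big).$$

*Proof:* We may assume that $\omega>0$ and $G(j\omega)\ne0$. Let $\theta\in(0,2\pi]$ be the argument of $G(j\omega)$, and choose $\tau>0$ with $\arctan(\tau\omega)=\theta/\ell$. Put
$$F(s)=\kappa\,G(s)(1+\tau s)^{-\ell},\qquad\kappa^{-1}=|G(j\omega)|\cos^\ell(\theta/\ell).$$
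Then $F(j\omega)=1$. Unit positive feedback around $F$ gives a matrix in $\mathbb M^{n+\ell}$ with characteristic polynomial $\chi(s)(1-F(s))$, where $\chi$ is Hurwitz.

This matrix has the eigenvalue $j\omega$. By (5), its dominant eigenvalue satisfies $\lambda_0\ge\omega\tan(\pi/(n+\ell))>0$. Hence $F(\lambda_0)=1$, which implies $\kappa G(\lambda_0)\ge1$. Therefore $|G(j\omega)|\le c_\ell/\kappa\le c_\ell G(\lambda_0)$. The claim follows because $G$ is nonincreasing on $\mathbb R_+$. ∎

**Theorem 10:** For any system (1) and $1<p<\infty$, the function
$$\hat J_p(u):=\Big(\frac1\pi\int_0^\infty\bar\sigma\big(G_u(\xi)\big)^p\,d\xi\Big)^{1/p}$$
is log-convex on $\mathcal S$. With $r=\min(\operatorname{rank}B,\operatorname{rank}C)$ and any integer $\ell\ge5$,
$$\hat J_p(u)\le\|G_u\|_p\le c_\ell\Big(\frac{r(n+\ell)}\pi\Big)^{1/p}\hat J_p(u),\qquad u\in\mathcal S.$$

*Proof:* For $\xi\ge0$, the number $\bar\sigma(G_u(\xi))$ is the supremum of $w^TG_u(\xi)v$ over nonnegative unit vectors. Log-convexity follows from Lemma 1.

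The Fejér–Riesz inequality [24, Thm. 3.13], transferred to the right half-plane, states that
$$\int_0^\infty|f(\xi)|^pd\xi\le\frac12\int_{\mathbb R}|f(j\omega)|^pd\omega$$
for scalar $f$ in the Hardy space $\mathcal H_p$. If $G_u\ne0$, apply it to the outer function with $|f(j\omega)|=\bar\sigma(G_u(j\omega))$. For unit vectors $w,v$, the bound $|w^TG_uv|\le|f|$ holds on the axis and hence in the half-plane. This gives the lower bound.

For the upper bound, put $t=\tan(\pi/(n+\ell))$. Lemma 9 applies to every entry of $G_u$, so $\bar\sigma(G_u(j\omega))\le c_\ell\,\bar\sigma(G_u(t|\omega|))$. The matrix $G_u(j\omega)$ has rank at most $r$. Integration gives $\|G_u\|_p^p\le r\,c_\ell^p\,t^{-1}\hat J_p(u)^p$, and $t^{-1}\le(n+\ell)/\pi$. ∎

*Remark 3:* The quantity $\bar\sigma(G_u(\xi))$ is the $\mathcal H_\infty$ cost of [1] with $A$ replaced by $A-\xi I$. A minimizer of $\hat J_p$ over a convex subset of $\mathcal S$ is $\mathcal H_p$-optimal on that subset up to a factor $O(n^{2/p})$. The factor is $O(n^{1/p})$ if there is a single input or a single output. For fixed $n$, it tends to one as $p\to\infty$ if we take $\ell=\lceil p\rceil$.

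For Hankel Schatten norms with $p<2$, including the nuclear norm, the upper and lower exponents agree.

**Proposition 11:** Let $1\le p<2$. The log-convex function $\|G_u\|_{S_2}$ satisfies
$$\|G_u\|_{S_2}\le\|G_u\|_{S_p}\le n^{1/p-1/2}\|G_u\|_{S_2}.$$
If $p$ is rational and any number of inputs and outputs is allowed, the hardness statement of Theorem 8 holds for $S_p$ with every $0<\delta<1/p-1/2$.

*Proof:* The inequalities hold because the Hankel operator has rank at most $n$.

Let $D$ be a power of two, $H$ the $D\times D$ Sylvester–Hadamard matrix, $Q$ the all-ones matrix, and $P=(Q+H)/2$. Then $0\le P\le Q$ entrywise. The Schatten $p$-norms of $Q$ and $H$ are $D$ and $D^{1/2+1/p}$. With $f_l$ as in Step 1, put
$$G_u^0(s)=\frac1{1+s}\operatorname{blkdiag}_l\big(P+f_l(u)(Q-P)\big).$$
The Hankel singular values of $X/(1+s)$ are half the singular values of $X$. So a solvable instance has a budgeted dose with $\|G_u^0\|_{S_p}\le MD$. An unsolvable one has $\|G_u^0\|_{S_p}\ge D^{1/2+1/p}/400-D$ for all $u\ge0$.

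Replace the $y_i,y_i'$ by lags as in Step 4, now with $N=MD^2$ and with separate states for each of the $MD$ inputs. This gives an acyclic drug model with $n\le5MD$. The error has degree at most $6MD$ and $\mathcal H_\infty$ norm at most $4D/N$, so its $S_p$ norm is at most $24$.

For large $D$, the ratio between the two cases is $\gtrsim D^{1/p-1/2}/M$. It exceeds $n^\delta$ when $D$ is of the order of a sufficiently large fixed power of $M$. ∎

## IV. EXAMPLE

The SISO constructions above have many states. With several inputs and outputs, convexity already fails for $A=-I$ and $n=\lceil p/2\rceil+2$, through the Schatten norm phenomenon of [14].

Let $p\ge1$ be real and not an even integer, and put $k=\lceil p/2\rceil$. Let $X$ be the $(k+1)\times(k+1)$ matrix with ones on the diagonal and superdiagonal and zeros elsewhere. Consider the drug model
$$G_u(s)=\frac X{s+1}+\frac{\varepsilon\,e_{k+1}e_1^T}{s+1+u}.$$
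Put $Y=XX^T$. Since $Xe_1=e_1$, the $p$th power of the Schatten $p$-norm of $X+\varepsilon e_{k+1}e_1^T$ has derivative $p\,(Y^{p/2-1})_{k+1,1}$ at $\varepsilon=0$.

The matrix $Y$ is positive definite and tridiagonal with unit off-diagonal entries. So $(Y^i)_{k+1,1}$ is $0$ for $i<k$ and $1$ for $i=k$. By polynomial interpolation, $(Y^{p/2-1})_{k+1,1}$ is the $k$th divided difference of $x^{p/2-1}$ at the eigenvalues of $Y$. It has the sign of $\binom{p/2-1}k$, which is negative.

For small $\varepsilon>0$, it follows that $\|G_0\|<\lim_{u\to\infty}\|G_u\|<\infty$. This holds for $S_p$ and, when $p>1$, for $\mathcal H_p$. Neither norm is convex in $u$. With Remark 1, this shows that the Hankel Schatten norm, $1\le p<\infty$, is convex for every system (1) exactly when $p$ is even.

For $p=3$ and $\varepsilon=1/20$, the model has four states, and $\pi\|G_u\|_3^3$ goes from about $7.870$ at $u=0$ to about $7.878$ as $u\to\infty$. A large dose increases the $\mathcal H_3$ norm, although it lowers the impulse response.

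## V. CONCLUDING REMARKS

The convexity found in [1] extends to an admissible spectral cost exactly when that cost is a nonnegative combination of the functions $\|G_u\|_{2k}^{2k}$. For the other finite $p>1$, convexity of the $\mathcal H_p$ norm survives when a unique path joins the input node to the output node. Without such structure, and for rational $p$, the budget problem is NP-hard to approximate within a power of the order.

We have not determined the best approximation exponent for $\mathcal H_p$, and the value of $\delta$ in Theorem 8 is not optimized. We also do not know whether, for fixed order $n$, all sufficiently large $p$ give convex problems. Finally, the converse in Theorem 6 assumes strong connectivity and leaves open acyclic networks with exactly two paths.
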